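# A Sharp Noise Threshold for Convergence of Attitude Estimation using Uncertainty Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum trace ellipsoidal filter for the attitude and angular velocity of a rigid body is considered in its first order error model. The measurement errors are independent and fill their bounding ellipsoid, with a density that behaves like the power $\alpha-1$ of the distance to the boundary. For a free body at rest with isotropic sensors, the filter is shown to converge almost surely if $\alpha<1$, and to fail to converge almost surely if $\alpha\ge1$. In particular it fails for uniformly distributed errors, although the dynamics is known and the error bound is tight. Both the uncertainty ellipsoid and the point estimate are affected. Failure is also proved for rotating bodies, when $\alpha$ exceeds a value determined by the number of diverging directions of the flow. For the body at rest, minimizing volume in place of trace restores convergence for every $\alpha$.

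## 1 Introduction

An ellipsoidal filter propagates a bound on the state through the dynamics and combines it with the bound given by each new measurement. Sanyal, Lee, Leok and McClamroch [1] construct such a filter for a rigid body in a potential field, choosing the combination of smallest trace. Their model has no process noise, so old measurements never lose their validity. We ask whether the filter makes use of this: does it find the true state when a fixed sensor makes random errors that fill its error bound?

The answer depends on an exponent $\alpha>0$, defined so that an error falls within distance $s$ of the boundary with probability of order $s^\alpha$. We obtain the following results in the first order error model from which the filter is derived.

1. For a free body at rest, the filter converges if and only if $\alpha<1$. Uniform and truncated Gaussian errors have $\alpha=1$, so the filter fails for them.
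2. For a spherical error bound and a motion with a rotational symmetry and $r$ diverging directions, the filter fails when $\alpha>(6-r)/r$.
3. For the body at rest, the minimum volume filter converges for every $\alpha$.

The failure has a geometric cause. Minimizing the trace shortens the long axes of the ellipsoid at the expense of the short ones, and this can increase its volume. A Hamiltonian flow never removes that volume.

Ellipsoidal state bounding goes back to Schweppe [2], and the trace and volume criteria are developed in [3,4,5]. For a constant parameter and tight random errors, convergence of optimal bounding ellipsoids to a point is proved in [6,7]. Convergence of the exact membership set is proved in [8], with rates in [9,10]. For dynamic ellipsoidal filters there are boundedness and stability results such as [11], and there is the sufficient condition of [1], which we show cannot hold indefinitely for a fixed sensor. We know of no earlier result in which the boundary exponent decides whether an ellipsoidal filter converges. The third result above is a dynamic counterpart of [6,7]. The main tool is an integration by parts in the manner of Stein [12], applied to the optimal value of the filtering step.

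Section 2 formulates the problem, and Section 3 analyzes a single measurement. Section 4 treats rotating bodies. Section 5 determines the threshold for a body at rest, and Section 6 contains concluding remarks.

## 2 Attitude estimation with random bounded errors

### 2.1 Equations of motion

Let $(Q,\omega)\in \mathrm{SO}(3)\times\mathbb R^3$ be the true attitude and angular velocity. A nearby state $(Q\exp(\zeta^\times),\omega+\delta\omega)$ is represented by $(\zeta,\delta\omega)\in\mathbb R^6$. We work to first order in this vector throughout.

Let $A_k$ be the linearized flow along the true motion from measurement $k-1$ to measurement $k$. We assume that the $A_k$ are bounded. The exact flow and the variational integrator used in [1] both preserve phase volume, so $\det A_k=1$.

### 2.2 Uncertainty model

The full state is measured, with an error in a fixed ellipsoid with matrix $P^m$. We multiply the coordinates by $(P^m)^{-1/2}$, so that this ellipsoid becomes the unit ball. The trace in the original coordinates is then
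$$T(P)=\operatorname{tr}[P^mP].$$
The errors $v_1,v_2,\dots$ are independent, with density
$$\psi(v)\,\sigma^{\alpha-1},\qquad \sigma=1-|v|^2,\qquad |v|<1, \tag{1}$$
where $\alpha>0$ and $\psi$ is positive and $C^1$ on the closed ball.

After measurement $k$, the uncertainty ellipsoid has matrix $P_k$, and its center differs from the true state by $z_k$. We write $T_k=T(P_k)$. The initial ellipsoid contains the true state, and $P_0$ is a positive multiple of $I$.

### 2.3 Filtering procedure

Within one step, write $P=A_kP_{k-1}A_k^{\mathsf T}$, $z=A_kz_{k-1}$ and $v=v_k$. A prime marks a value after the measurement. With $t=1/q$, the filter of [1, Proposition 3.1] is
$$
\begin{gathered}
P'=\beta P(I+tP)^{-1},\qquad z'=(I+tP)^{-1}(z+tPv),\\
\beta=1+t-t(v-z)^{\mathsf T}(I+tP)^{-1}(v-z).
\end{gathered}\tag{2}
$$
Here $t\in[0,\infty]$ minimizes $T(P')$, with ties broken by any measurable rule. The value $t=0$ keeps the prediction, and $t=\infty$ gives $P'=I$, $z'=v$. Hence $T(P')\le\min\{T(P),T(I)\}$. In particular $P$ is bounded, and $t<\infty$ when $P$ is small. We say that the filter *converges* if $P_k\to0$.

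The condition of [1, Theorem 3.1] does not decide convergence here. Since $\det A_k=1$, the squared Frobenius norm of the flow is at least $6$. The condition then forces $P>216\,I$, which cannot persist while the trace contracts.

## 3 Effect of a single measurement

The symbols $\mathbb E$ and $\mathbb P$ are conditional on earlier measurements. Positive constants $c,C$ may change from line to line, and do not depend on $k$ or on the state of the filter.

### 3.1 Identities

Let $p=\lambda_1\ge\dots\ge\lambda_6$ be the eigenvalues of $P$, and let $z^i,v^i$ be components along its eigenvectors. Define
$$a=p+|z|,\qquad y=1-z^{\mathsf T}P^{-1}z,\qquad \gamma_i=\frac{t\lambda_i}{1+t\lambda_i},\qquad\gamma=\gamma_1 .$$
For $t<\infty$, expanding (2) gives
$$\beta=1+t\sigma+t\sum_i\Big[\gamma_i|v^i|^2+(1-\gamma_i)\big(2z^i\cdot v^i-|z^i|^2\big)\Big], \tag{3}$$
and equivalently
$$\beta=y+t\sigma+z'^{\mathsf T}(P^{-1}+tI)z'. \tag{4}$$
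Thus $\beta y'=y+t\sigma$. By induction $0\le y\le1$, so $|z|^2\le p$ and $a\le C\sqrt p$.

Let $\tau=T(P(I+tP)^{-1})/T(P)$, and put
$$F=\log\frac{T(P)}{T(P')},\quad H=-\log\tau,\quad S=\frac{t\sigma}{\beta},\quad G=H-\tfrac16\log\det(I+tP).$$
Then $F,H\ge0$, $0\le S\le1$, $\log\beta=H-F$, and
$$y'=ye^{F-H}+S,\qquad \tfrac16\log\frac{\det P'}{\det P}=G-F. \tag{5}$$
The number $1-\tau$ is a weighted mean of the $\gamma_i$, and the weight of $\gamma_1$ is at least a constant $c_0\in(0,1]$. Therefore
$$c_0\gamma\le1-\tau\le\gamma. \tag{6}$$
At the minimizer, $\beta\le1/\tau\le1+tp$. If $0<t<\infty$, equation (3) consequently gives
$$\sigma+\sum_i\gamma_i|v^i|^2\le2p+2\sum_i|z^i||v^i|\le2a. \tag{7}$$
In particular, $\mathbb P(t>0)\to0$ as $p\to0$.

### 3.2 Averages over the measurement error

We use two standard facts about martingales [13].

**(M1)** If adapted integrable variables $X_k$ are bounded above by a constant and have nonnegative conditional means, then $\sum X_k=-\infty$ has probability zero. Indeed, the sum stopped on first exceeding a given level is a submartingale bounded above, so it converges. When the hypotheses hold only for small $p$, we set $X_k=0$ at all other steps.

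**(M2)** For a sequence of adapted events, the number that occur is almost surely finite if the sum of their conditional probabilities is finite. Otherwise the count is asymptotic to the partial sums of those probabilities.

**Lemma 3.1.** *For $0<s\le ca$, there is an event of probability at least $cs^\alpha$ on which*
$$\sigma\le s,\qquad F\ge ca^2/p,\qquad \gamma\ge cp^2,\qquad |v^1|\ge c .$$

*Proof.* Take the trial value $t_*=c_1a/p$, where $c_1\le c_0/8$ is small enough that $t_*p\le1$. Let $z_*=(I+t_*P)^{-1}z$, so that $|z_*|\ge|z|/2$. By (3) and (6), at this value
$$\log(\beta\tau)\le t_*\big(\sigma+c_1a+2v\cdot z_*-c_0p/2\big).$$
If $\sigma\le s\le c_1a$ and $2v\cdot z_*\le-|z_*|$, the right side is at most $-c_0t_*a/4$. This gives the bound on $F$. The event has probability at least $cs^\alpha$, even after a sufficiently thin band $|v^1|<c$ is removed.

Finally, (3) and (6) give $\beta\tau\ge1-Ct$ for small $t$. Since $F\ge cp$, the minimizer satisfies $t\ge cp$. ∎

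**Corollary 3.1.** *Almost surely, $z_k\to0$ if and only if $P_k\to0$.*

*Proof.* One direction follows from $|z_k|^2\le\|P_k\|$. If $P_k\not\to0$, then Lemma 3.1 and (M2) give infinitely many steps at which $\gamma|v^1|$ exceeds a fixed positive number. Since $z'^1=(1-\gamma)z^1+\gamma v^1$, the errors $z_k$ do not tend to zero. ∎

The exponent $\alpha$ enters the threshold through the next identity.

**Lemma 3.2.** *Let $g\ge0$ be bounded and lower semicontinuous on $[0,\infty)$, and let $f(x)=\int_0^xg$. For small $p$, uniformly in $g$,*
$$\mathbb E[S\,g(F)]=\big(\alpha+O(\sqrt p)\big)\,\mathbb E f(F). \tag{8}$$
*In particular, for all $K\ge0$,*
$$\mathbb ES=(\alpha+O(\sqrt p))\,\mathbb EF,\qquad \mathbb E(F-K)_+\le e^{-\alpha K/2}\,\mathbb EF,\qquad \mathbb E[F^2]\le C\,\mathbb EF. \tag{9}$$

*Proof.* For fixed $t$, the gradient of $\beta\tau$ with respect to $v$ is $-2t\tau(I+tP)^{-1}(v-z)$. It is bounded uniformly in $t$, because $t\tau\le T(I)/T(P)$. Hence $e^{-F}=\min_t\beta\tau$ is Lipschitz in $v$. Wherever this minimum is differentiable, its gradient is that of any function attaining it. Thus, almost everywhere,
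$$\nabla F=2t(v-z')/\beta .$$

Suppose first that $g$ is continuous with compact support. Then $f(F)$ is Lipschitz on the ball. The vector field $\sigma^\alpha\psi f(F)\,v$ has integrable derivatives and vanishes on the boundary, so its divergence integrates to zero:
$$\mathbb E\big[(2\alpha|v|^2-6\sigma-\sigma\,v\cdot\nabla\log\psi)f(F)\big]=2\,\mathbb E\big[S\,g(F)\,v\cdot(v-z')\big].$$
Both integrands vanish when $t=0$. When $t>0$, we have $\sigma\le C\sqrt p$ by (7), and $|z'|^2\le\|P'\|\le Cp$. This proves (8), and monotone convergence extends it to the stated class of $g$.

The choice $g=1$ gives the first part of (9), and shows that $\mathbb EF$ is bounded. The choice $g=1_{(K,\infty)}$, together with $S\le1$, shows that $m(K)=\mathbb E(F-K)_+$ satisfies $m\le-(2/\alpha)\,dm/dK$ almost everywhere. Integration gives the second part. The third follows from $\mathbb E[F^2]=2\int_0^\infty m$. ∎

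### 3.3 Volume balance

To compare the change of volume with (9), we add a bounded correction that records the position of the true state in the ellipsoid.

**Proposition 3.1.** *Let $\nu\ge1$. The function*
$$V=\tfrac16\log\det P-\frac{\nu+1}{\nu+y}$$
*is unchanged by the flow. At a measurement with $t<\infty$,*
$$V'-V\ \ge\ G-\frac{\min\{H,F+2\}}{\nu+1}+\frac{S-\nu F}{\nu+y}. \tag{10}$$

*Proof.* The flow preserves $\det P$ and $y$. The inequality follows from (5) and Lemma A.1 in the Appendix. ∎

Convergence of the filter would force $V\to-\infty$. By (9), however, the last term of (10) has nonnegative mean when $\nu<\alpha$ and $p$ is small.

## 4 Failure of convergence for a rotating body

In this section $P^m$ is a multiple of the identity. Let $\Phi_{jk}=(A_k\cdots A_{j+1})^{-1}$. We assume the following, for some $r\in\{1,2,3\}$.

**(A1)** There are unit vectors $\xi_k$ with $\xi_k=A_k\xi_{k-1}$.

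**(A2)** The $r$th largest singular value of $\Phi_{jk}$ tends to infinity as $k-j\to\infty$, uniformly in $k$.

For a free body or a body in uniform gravity, rotation about the vertical $e$ is a symmetry. This gives (A1), with $\xi_k=(Q_k^{\mathsf T}e,0)$.

On a regular torus of an integrable motion, action-angle coordinates show that (A2) holds if the derivative of the frequency map has rank at least $r$. Every nonstationary torque-free solution of the continuous equations satisfies (A2) with $r=1$. Indeed, rescaling the time $s$ about any instant gives the linearized solution $(s\omega,\ \omega+s\dot\omega)$.

**Theorem 4.1.** *Assume (A1), (A2) and $\alpha>(6-r)/r$. Then, almost surely, neither $P_k$ nor $z_k$ tends to zero.*

*Proof.* We show that $G$ dominates the second term of (10) when the ellipsoid is thin, and that the flow makes it thin at nearly every step with $t>0$.

Put $d=6-r$ and fix $\nu\in(d/r,\alpha)$. Then $\nu>1$ and $1/(\nu+1)<r/6$. For $K>2$, (10) gives $V'-V\ge X+D$, where
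$$X=\frac{S-\nu F}{\nu+y}-\frac{(F+2-K)_+}{\nu+1},\qquad D=G-\frac{\min\{H,K\}}{\nu+1}.$$
We have $X\le1$. By (9), we can fix $K$ so large that $\mathbb EX\ge0$ for small $p$. By (M1) and Corollary 3.1, it suffices to show that the partial sums of $D$ over late steps are bounded below on the event $P_k\to0$.

*Thin ellipsoids.* Let $q_i=\lambda_i/(1+t\lambda_i)$. Differentiation along the family (2) gives
$$\frac{dG}{dH}=1-\frac{(\sum q_i)^2}{6\sum q_i^2}\ge0. \tag{11}$$
Thus $G\ge0$ and $D\ge-K\,1_{\{t>0\}}$ at every step.

While $H\le K$, the bound $\tau\le6/(tp)$ gives $tp\le6e^K$, and so $q_{d+1}/q_1\le(1+6e^K)\lambda_{d+1}/p$. As $\lambda_{d+1}/p\to0$, the derivative (11) is therefore at least $r/6-o(1)$ in this range. Hence there is $\varepsilon>0$ such that
$$\lambda_{d+1}\le\varepsilon p\quad\Longrightarrow\quad D\ge c\min\{H,K\}. \tag{12}$$

*Effect of the flow.* Since $P'^{-1}=(P^{-1}+tI)/\beta$, the predicted matrix at step $k$ has the form
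$$P^{-1}=\sum_{j<k}w_j\Phi_{jk}^{\mathsf T}\Phi_{jk},\qquad w_j\ge0.$$
By (A1), $\sum w_j=\xi_k^{\mathsf T}P^{-1}\xi_k\ge1/p$. A new measurement therefore receives at most the fraction $\gamma$ of the total weight, and its fraction never increases afterwards.

Fix an integer $L$. Call a step *large* if $\gamma>1/(2L)$. Call step $k$ *exceptional* if $k\le L$ or one of the preceding $L$ steps is large. At a step that is not exceptional, the indices $j<k-L$ carry weight at least $1/(2p)$.

Let $s_L$ be the infimum of the singular value in (A2) over $k-j>L$. The span of the first $d+1$ eigenvectors of $P$ meets every $r$-dimensional subspace nontrivially. So for each $j<k-L$, it contains a unit vector $x$ with $|\Phi_{jk}x|\ge s_L$. Taking the trace of $P^{-1}$ over this span gives
$$6/\lambda_{d+1}\ge s_L^2/(2p).$$
We choose $L$ so that $12/s_L^2\le\varepsilon$. Then (12) applies at every step that is not exceptional.

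*Counting the steps.* Let $N_k$ be the number of large steps up to $k$. There are at most $L(N_k+1)$ exceptional steps, and whether a step is exceptional is known before its measurement. On the event $P_k\to0$ we have $\mathbb P(t>0)\to0$. By (M2), only $o(N_k)+O(1)$ exceptional steps have $t>0$.

At a large step, $H$ is bounded below by (6). The partial sums of $D$ are therefore at least $cN_k-o(N_k)-O(1)$, as required. ∎

## 5 Convergence of the filter for a body at rest

We now take a free body at rest, with $P^m=\operatorname{diag}[w_1I_3,w_2I_3]$. The constants $w_1,w_2>0$, the inertia matrix and the fixed sampling interval are arbitrary.

### 5.1 Flow update and measurement update

For a constant $\delta>0$ and a $2\times2$ matrix $\Pi$, we have
$$A_k=\begin{bmatrix}1&\delta\\0&1\end{bmatrix}\otimes I_3,\qquad P=\Pi\otimes I_3.$$
From now on $p=\lambda_1\ge\lambda_2$ are the eigenvalues of $\Pi$, and $z^i,v^i\in\mathbb R^3$. Equations (3) and (7) remain valid.

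A measurement replaces $\Pi$ by a positive multiple of $\Pi+t(\det\Pi)I$, or by $I$ if $t=\infty$. Both updates therefore preserve the inequalities
$$\Pi_{12}\ge0,\qquad \det\Pi\ge\Pi_{22}^2,$$
which hold initially. They imply that $p$, $\Pi_{11}$ and $T$ are comparable. We describe the shape of the ellipsoid by
$$\eta=\frac{\det\Pi}{T(P)^2},\qquad \mu=\frac{\Pi_{12}}{\Pi_{22}}+\sqrt{\frac{\Pi_{11}}{\Pi_{22}}}\ \ge1 .$$
The first term of $\mu$ is at most the second. It follows that $\eta$ is comparable to $\lambda_2/p$, and that
$$\sqrt\eta\le C/\mu,\qquad \sqrt{\det\Pi}\ge cp/\mu^2. \tag{13}$$

*Flow update.* The flow fixes $\Pi_{22}$, adds $\delta\Pi_{22}$ to $\Pi_{12}$, and adds $2\delta\Pi_{12}+\delta^2\Pi_{22}$ to $\Pi_{11}$. Hence:

- $\mu$ increases by an amount between $\delta$ and $2\delta$;
- $T$ increases by a factor between $1+c\eta$ and $1+C/\mu$;
- $\eta$ decreases by at least $c\eta^2$.

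Since $p$, $\eta$ and $\mu$ change by bounded factors, they may be evaluated before or after the flow in such estimates.

*Measurement update.* Direct calculation gives $\mu/(1+tp)\le\mu'\le\mu$ and
$$\tau=\frac{1+t\lambda_2\,p\,T(I)/T(P)}{(1+t\lambda_1)(1+t\lambda_2)}. \tag{14}$$
Using also $\eta'=\eta e^{2G}$ and $e^H\le1+tp$, we obtain
$$H/2-Ct\lambda_2\le G\le H/2,\qquad \eta'-\eta\le Ct\lambda_2. \tag{15}$$

**Lemma 5.1.** *For fixed $\theta>0$ and small $p$:*

*(a) $\mathbb E\gamma\le Ca^{1+\alpha}$ and $\mathbb EF\ge ca^{2+\alpha}/p$. Hence $\mathbb E\gamma\le C(p/a)\,\mathbb EF$.*

*(b) $\mathbb P(tp>\theta)\le C_\theta\,(p+\sqrt{\lambda_2})^{\alpha+3/2}$.*

*(c) $t\lambda_2\le C(p+\eta)\gamma$.*

*Proof.* By (7), $\gamma\le2a|v^1|^{-2}1_{\{\sigma\le2a\}}$. The function $|v^1|^{-2}$ is integrable on the unit sphere, because $v^1$ has three components. This and Lemma 3.1 give (a).

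If $tp>\theta$, then $\gamma$ is bounded below. In (7) we use $2|z^1||v^1|\le\gamma|v^1|^2/2+2p/\gamma$ and $|z^2|\le\sqrt{\lambda_2}$, and obtain
$$\sigma+|v^1|^2+\gamma_2|v^2|^2\le C_\theta\,(p+\sqrt{\lambda_2}).$$
Integrating (1) over the resulting range of $\sigma$ and $v^1$ gives (b).

For $\theta=1$, the same inequality gives $|v^2|^2\ge1/2$, and then $t\lambda_2\le C(p+\sqrt{\lambda_2})\le C(p+\eta)$. This proves (c) when $tp>1$. When $tp\le1$, we have $t\lambda_2\le C\eta\,tp\le C\eta\gamma$. ∎

### 5.2 Failure at and above the threshold

**Theorem 5.1.** *If $\alpha\ge1$, then almost surely neither $P_k$ nor $z_k$ tends to zero.*

*Proof.* We add bounded terms to $V$, and bound the increment over a full step from below by a variable $X\le C$. It suffices to show that $\mathbb EX\ge0$ for small $p$, by (M1) and Corollary 3.1.

*The case $\alpha>1$.* Fix $\nu\in(1,\alpha)$. By (6), (10), (15) and the flow estimates, the increment of $V-\eta$ is at least
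$$X=c\eta^2+c\gamma-Ct\lambda_2+\frac{S-\nu F}{\nu+y}.$$
The last term has nonnegative mean. By Lemma 5.1(c),
$$\mathbb EX\ge c\eta^2+c\,\mathbb E\gamma-C(p+\eta)\,\mathbb E\gamma\ge(c-Cp-C\,\mathbb E\gamma)\,\mathbb E\gamma .$$
This is nonnegative for small $p$.

*The case $\alpha=1$.* Here the leading terms cancel, and the sign is decided by rare steps with large $\beta$. Take $\nu=1$.

The quantity $y\sqrt T$ does not decrease under the flow. By (5) and (6), a measurement changes it by at least $\sqrt T(e^{-F/2}S-\gamma)$. For constants $B,K>0$, the increment of $V-\eta+By\sqrt T$ is therefore at least
$$
\begin{aligned}
X={}&c\eta^2-Ct\lambda_2+\frac{S-F}{1+y}+B\sqrt T\,(e^{-F/2}S-\gamma)\\
&+\tfrac12\min\{(\log\beta-2)_+,K\}.
\end{aligned}
$$
Lemma 5.1(a) gives $\mathbb E\gamma\le C\min\{p,\mathbb EF\}$. With Lemma 5.1(c) and (9), this shows that the first three terms have total mean at least $c\eta^2-C\sqrt p\,\mathbb EF$.

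By (8) with $g(x)=e^{-x/2}$, and the tail bound in (9), we have $\mathbb E[e^{-F/2}S]\ge c_2\mathbb EF$. Separating large and bounded values of $a/p$ in Lemma 5.1(a) gives $\mathbb E\gamma\le(c_2/2)\mathbb EF+Cp^2$. We can thus fix $B$ so that
$$\mathbb EX\ge c\eta^2-C_1p^{5/2}+\tfrac K2\,\mathbb P(\log\beta\ge K+2), \tag{16}$$
with $C_1$ independent of $K$. If $c\eta^2\ge C_1p^{5/2}$, there is nothing more to prove. We may therefore assume that $\lambda_2=O(p^{9/4})=o(p^2)$.

Put $\Delta=v^1-z^1/2$, and consider the event
$$|\Delta|\le\sqrt p/20,\qquad p/20\le\sigma\le p/10 .$$
Its probability is at least $c_3p^{5/2}$. Fix $K=2C_1/c_3$ and $N=20e^{K+2}$.

For $tp\le2N$, the contribution of $i=2$ to (3) is $O(t^2\lambda_2+t\sqrt{\lambda_2})=o(1)$, and (14) gives $\tau=1-\gamma+o(1)$. Uniformly on the event and in this range of $t$,
$$\beta\tau=1-\gamma+\frac\gamma p\Big[\sigma+\gamma|v^1|^2+2(1-\gamma)\,z^1\cdot\Delta\Big]+o(1).$$
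The derivative of the displayed quadratic with respect to $\gamma\in[0,1]$ is at most
$$-1+\tfrac1{10}+2\big(\tfrac{11}{20}\big)^2+\tfrac1{10}=-0.195 .$$
For small $p$, the value of $\beta\tau$ at $tp=2N$ is thus lower than all its values for $tp\le N$. The minimizer has $tp>N$, and (4) gives $\beta\ge t\sigma\ge e^{K+2}$. The right side of (16) is therefore nonnegative. ∎

The failure also occurs with separate attitude and rate sensors. Suppose that their errors $u_1,u_2\in\mathbb R^3$ are independent and uniform in two balls, and that the measurement ellipsoid circumscribes the product of these balls, as in the vector sum construction of [1]. The normalized radii then satisfy $r_1^2+r_2^2=1$.

In the proof of Lemma 3.2, use the vector field with components $(1-|u_i|^2/r_i^2)f(F)\,u_i$. Its normal component vanishes on the boundary of the product, and the same calculation gives (8) with $\alpha=2$. The first case of the proof above uses only (9), deterministic bounds and $\mathbb E\gamma\to0$. So again $P_k\not\to0$ almost surely.

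### 5.3 Convergence below the threshold

We first show that the ellipsoid always becomes arbitrarily small. The threshold concerns whether it stays small.

**Lemma 5.2.** *For every $\alpha>0$, $\liminf T_k=0$ almost surely.*

*Proof.* Fix $\varepsilon>0$. It suffices to show that, from any state, $T$ falls below $\varepsilon$ within a bounded number of steps with probability bounded below.

While $T\ge\varepsilon$, call a measurement *favorable* if the event of Lemma 3.1 occurs with a small fixed $s$. It then satisfies $F,\gamma\ge c$, where $c$ depends on $\varepsilon$ but not on $s$. The quantity $Z=y\sqrt{\det\Pi}$ is unchanged by the flow, and (4) gives $Z'\le\sqrt{1-\gamma}\,Z+\sigma$. After boundedly many favorable measurements we have $Z\le Cs$, and further favorable measurements preserve this bound. At each later step, one of two cases holds.

*Case $y>\sqrt s$.* Then $\Pi_{22}\le\sqrt{\det\Pi}\le C\sqrt s$, so the flow increases $T$ by at most $Cs^{1/4}$. For small $s$, a favorable measurement produces a net decrease of $T$ by a fixed amount. This can happen only boundedly many times.

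*Case $y\le\sqrt s$.* Take the trial value $t=|P^{-1}z|$ and the unit vector $v_*=-P^{-1}z/t$. Since $z+tPv=tP(v-v_*)$, equation (4) gives $\beta\le y+t\sigma+t|v-v_*|^2$. Hence
$$T(P')\le yT(P)+T(I)\big(\sigma+|v-v_*|^2\big).$$
For small $s$, this is less than $\varepsilon$ with probability bounded below. ∎

**Theorem 5.2.** *If $0<\alpha<1$, then almost surely $P_k\to0$ and $z_k\to0$. Moreover, there is $c>0$ such that, almost surely,*
$$T_k=O(k^{-c}),\qquad \sum_{j\le k}T_j^{1+\alpha}=O(\log k).$$

*Proof.* We construct a corrected volume that decreases on average, and combine it with the trace to obtain a supermartingale.

Fix $b$ with $1/2<b<1/(1+\alpha)$. Let $\rho=|z^1|^2/p$ and $\bar\rho=\min\{\rho,\rho_0\}$, and define
$$U=\Big(\sqrt{\det\Pi}\;\mu^{-\varepsilon}e^{-b\bar\rho}\Big)^{\kappa},\qquad \Lambda=p^{1+\alpha}+\frac1\mu .$$
The small constants $\varepsilon\le1/2$, $\rho_0\le\varepsilon/2$ and $\kappa\le1/28$ will be chosen in this order. By (13),
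$$c(p\mu^{-3})^\kappa\le U\le Cp^\kappa. \tag{17}$$

*Flow update.* Before the flow, $\sqrt\rho=|(u^{\mathsf T}\otimes I_3)P_{k-1}^{-1/2}z_{k-1}|$, where $u$ is a unit vector along the major axis of $\Pi_{k-1}$. After the flow, the same formula holds with $u$ replaced by the unit vector $\Pi_{k-1}^{1/2}A^{\mathsf T}u_f/\sqrt p$. Here $A$ is the $2\times2$ shear and $u_f$ is the new major axis.

The component of this vector along the old minor axis is $O(\sqrt\eta)$. Thus $\sqrt\rho$ changes by $O(1/\mu)$, and $\bar\rho$ changes by $O(\sqrt{\rho_0}/\mu)$. Meanwhile $\log\mu$ increases by at least $c/\mu$. If $\rho_0$ is small relative to $\varepsilon$, the flow multiplies $U$ by at most $1-c/\mu$.

*Measurement update.* Put $\theta=\rho_0/2$ and $R=6\min\{t\sqrt{\lambda_2},1\}\,1_{\{tp\le\theta\}}$. Suppose that $tp\le\theta$, so that $H\le tp\le\theta$ and $tp\le2\gamma\le CH$. We claim that
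$$\bar\rho'-\bar\rho\ge(1-2\varepsilon)H\,1_{\{\rho<\theta\}}-(1+\varepsilon)F-S-R. \tag{18}$$

If $F\ge\varepsilon$ or $t\sqrt{\lambda_2}\ge1$, the right side is at most $\theta-\varepsilon\le-\rho_0$, and the claim holds.

Otherwise, write (3) as $\beta=1+t\sigma+d_1+d_2$. Equation (2) gives $\beta\rho'=\rho+d_1$, and so
$$\rho'-\rho=(1-\rho)(1-e^{F-H})-S-d_2/\beta .$$
We have $d_2\le t^2\lambda_2+2t\sqrt{\lambda_2}$ and $\beta\ge1/2$, so $d_2/\beta\le R$. Since $|F-H|\le\varepsilon$, we also have $1-e^{F-H}\ge(1-\varepsilon)H-(1+\varepsilon)F$. Now (18) follows, because $\bar\rho'-\bar\rho\ge\min\{\rho'-\rho,0\}$ always, and $\bar\rho'-\bar\rho\ge\min\{\rho'-\rho,\theta\}$ when $\rho<\theta$.

By (5), (15) and the bound on $\mu'$,
$$\kappa^{-1}\log(U'/U)\le-F+(\tfrac12+C\varepsilon)H-b(\bar\rho'-\bar\rho).$$
Choose $\varepsilon$ so that $\frac12+C\varepsilon\le b(1-2\varepsilon)$ and $b(1+\alpha+\varepsilon)<1$. Then $tp\le\theta$ implies $U'\le Ue^{\kappa Y}$, where
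$$Y=-(1-b-b\varepsilon)F+bS+R+C\gamma\,1_{\{\rho\ge\theta\}} .$$
We use this formula to define $Y$ for all measurements.

If $\rho\ge\theta$, then $a\ge\sqrt{\theta p}$, and Lemma 5.1(a) gives $\mathbb E\gamma=o(\mathbb EF)$. In all cases,
$$\mathbb ER\le C\,\mathbb E\gamma/(\mu\sqrt p)\le Cp^{\alpha/2}/\mu.$$
By (9), for small $p$,
$$Y\le C,\qquad \mathbb EY\le-c\,\mathbb EF+\mathbb ER,\qquad \mathbb E[Y^2]\le C(\mathbb EF+\mathbb ER).$$
We take $\kappa$ small and use $e^x\le1+x+x^2$ for $x\le1$. This gives $\mathbb Ee^{\kappa Y}\le1-cp^{1+\alpha}+o(1/\mu)$.

On the remaining event $tp>\theta$, we use $U'\le C$. Its probability is at most $C\sqrt p\,\Lambda$, by Lemma 5.1(b) and (13). Combining the two updates,
$$\mathbb EU_k\le(1-c\Lambda)U_{k-1}+C\sqrt p\,\Lambda. \tag{19}$$

*Control of the trace.* Lemma 3.1 and the flow estimate give
$$\mathbb E[T_k^{1/4}]\le(1+C/\mu-cp^{1+\alpha})\,T_{k-1}^{1/4}.$$
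If $1/\mu$ is at most a sufficiently small multiple of $p^{1+\alpha}$, the factor is at most $1-c\Lambda$. Otherwise $\mu\le Cp^{-2}$, and (17) gives $U\ge cp^{7\kappa}\ge cT^{1/4}$. In both cases,
$$\mathbb E[T_k^{1/4}]\le(1-c\Lambda)T_{k-1}^{1/4}+C\Lambda U_{k-1}. \tag{20}$$
Put $\mathcal L=T^{1/4}+BU$, with $B$ large. Since $\sqrt p=o(T^{1/4})$, equations (19) and (20) give an $\varepsilon_0>0$ such that
$$\mathbb E\mathcal L_k\le(1-c\Lambda)\mathcal L_{k-1}\qquad\text{whenever }T_{k-1}\le\varepsilon_0. \tag{21}$$

*Convergence and rates.* Let $0<\varepsilon_2<\varepsilon_1\le\varepsilon_0$. By Lemma 5.2, $T$ eventually falls below $\varepsilon_2$, and at that time $\mathcal L\le C\varepsilon_2^\kappa$. By (21) and the maximal inequality, the probability that $T$ later exceeds $\varepsilon_1$ is at most $C\varepsilon_2^\kappa\varepsilon_1^{-1/4}$. Letting $\varepsilon_2\to0$, and then $\varepsilon_1\to0$, proves convergence.

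The process $\mathcal L_k\exp(c\sum_{j\le k}\Lambda_j)$, started at any fixed step and stopped when $T>\varepsilon_0$, is a nonnegative supermartingale. Since $T_k\to0$, it follows that almost surely
$$T_k^{1/4}=O\Big(\exp\big(-c\textstyle\sum_{j\le k}\Lambda_j\big)\Big).$$
The bound $\mu_j\le1+2\delta j$ gives the first rate. The sums $\Sigma_k=\sum_{j<k}T_j^{1+\alpha}$ satisfy $\Sigma_{k+1}-\Sigma_k=O(e^{-c\Sigma_k})$, which gives the second. ∎

### 5.4 The minimum volume filter

The failure in Theorem 5.1 is caused by the trace criterion. The same family of ellipsoids, applied to the same data, can identify the state.

**Theorem 5.3.** *For the body at rest, let $t$ in (2) minimize $\det P'$. Then $P_k\to0$ and $z_k\to0$ almost surely, for every $\alpha>0$.*

*Proof.* The inequality $\Pi_{22}\le\sqrt{\det\Pi}$ holds for any choice of $t$. Applying (5) and (11) with the unweighted trace gives
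$$\operatorname{tr}P'/\operatorname{tr}P\le(\det P'/\det P)^{1/6}\le1 .$$
At the trial value $t=1/8$, suppose that $\sigma\le\gamma$ and $v\cdot(I+tP)^{-1}z\le0$. Then (3) gives
$$\tfrac16\log(\det P'/\det P)\le t\sigma+t\gamma-\gamma/2\le-\gamma/4 .$$

Fix $\varepsilon>0$, and let $J$ be the set of steps at which the predicted matrix has $\operatorname{tr}P\ge\varepsilon^2$. At each such step, with probability bounded below, the measurement reduces both determinant and trace by a fixed factor. The nonincreasing sequence $D_k=(\det\Pi_k)^{1/4}$ thus satisfies $\mathbb ED_k\le(1-c\,1_{\{k\in J\}})D_{k-1}$. Hence $\sum_{k\in J}D_{k-1}<\infty$ almost surely.

The flow increases $\sqrt{\operatorname{tr}P}$ by at most $\delta\sqrt{3\Pi_{22}}\le CD_{k-1}$. So $\max\{\sqrt{\operatorname{tr}P_k},\varepsilon\}$ has summable upward increments, and it converges. If its limit exceeded $\varepsilon$, all late steps would lie in $J$. The flow increments would then tend to zero, while by (M2) the trace would fall by a fixed factor infinitely often. This is impossible, and $\varepsilon$ is arbitrary. ∎

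## 6 Conclusion

The long-term behavior of the minimum trace attitude filter depends on the distribution of the errors inside their bound. For a free body at rest, and errors of the form (1), the filter converges exactly when the density is unbounded at the boundary. For $\alpha\ge1$ the ellipsoid always contains the true state and becomes arbitrarily small, but it repeatedly grows again, and its center does not converge to the true state. Minimizing the volume removes this failure without changing the update formulas.

These results concern the first order error model with a fixed measurement ellipsoid. We have not treated the higher order terms on $\mathrm{SO}(3)$, and we do not claim that the value $(6-r)/r$ is sharp for every rotating motion.

## Appendix A. A scalar inequality

**Lemma A.1.** *Let $\nu\ge1$ and $\chi(x)=-(\nu+1)/(\nu+x)$. Suppose that $y\in[0,1]$, $F,H,S\ge0$ and $y'=ye^{F-H}+S\le1$. Then*
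$$\chi(y')-\chi(y)\ge F-\frac{\min\{H,F+2\}}{\nu+1}+\frac{S-\nu F}{\nu+y}.$$

*Proof.* Put $y_*=ye^{F-H}$ and $\ell=y/(\nu+y)$, so that $\ell\le1/(\nu+1)$. Define
$$D(x)=\chi(x)-\chi(y)-\frac{x-y_*}{\nu+y}.$$
The claim is that $D(y')\ge\ell F-\min\{H,F+2\}/(\nu+1)$. It follows from the two bounds
$$D(y')\ge\ell F-\frac H{\nu+1},\qquad D(y')\ge-\frac2{\nu+1}.$$
Since $D$ is concave and $y'\in[y_*,1]$, it suffices to check these at the endpoints.

At the right endpoint, $D(1)=\ell(e^{F-H}-1)$. This is at least $\ell(F-H)$ and at least $-\ell$, which gives both bounds.

At the left endpoint, $D(y_*)=\chi(y_*)-\chi(y)\ge\chi(0)-\chi(1)=-1/\nu$, which gives the second bound. The function $h(x)=x\,d\chi/dx=(\nu+1)x/(\nu+x)^2$ is nondecreasing on $[0,1]$, so $\chi$ is convex in $\log x$ there. Thus $D(y_*)\ge h(y)(F-H)$. The first bound follows from $\ell\le h(y)\le1/(\nu+1)$. ∎

## References

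[1] A. K. Sanyal, T. Lee, M. Leok, N. H. McClamroch, Global optimal attitude estimation using uncertainty ellipsoids, arXiv:math/0606083.

[2] F. C. Schweppe, Recursive state estimation: unknown but bounded errors and system inputs, IEEE Trans. Automat. Control 13 (1968).

[3] E. Fogel, Y. F. Huang, On the value of information in system identification: bounded noise case, Automatica 18 (1982).

[4] D. G. Maksarov, J. P. Norton, State bounding with ellipsoidal set description of the uncertainty, Internat. J. Control 65 (1996).

[5] C. Durieu, É. Walter, B. Polyak, Multi-input multi-output ellipsoidal state bounding, J. Optim. Theory Appl. 111 (2001).

[6] M. Nayeri, J. R. Deller, M. S. Liu, Stochastic convergence of optimal bounding ellipsoid algorithms, J. Circuits Systems Comput. 7 (1997).

[7] E.-W. Bai, Y.-F. Huang, Convergence of optimal sequential outer bounding sets in bounded error parameter estimation, Math. Comput. Simulation 49 (1999) 307–317.

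[8] E.-W. Bai, H. Cho, R. Tempo, Convergence properties of the membership set, Automatica 34 (1998) 1245–1249.

[9] Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman, Learning the uncertainty sets for control dynamics via set membership: a non-asymptotic analysis, arXiv:2309.14648.

[10] H. Xu, Y. Li, On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets, arXiv:2406.00574.

[11] Y. Becis-Aubry, Ellipsoidal constrained state estimation in presence of bounded disturbances, arXiv:2012.03267.

[12] C. M. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981).

[13] R. Durrett, Probability: Theory and Examples, 5th ed., Cambridge University Press, 2019, Chapter 4.
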